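# Quantified disjunctions of linear constraints: a complexity classification for finite languages containing the linear inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study sentences built from constraints by conjunction and by arbitrarily many universal and existential quantifiers over the rationals (equivalently, the reals). For every finite language of semilinear relations that contains $x+y=z$, $x\le y$ and $x=1$, we show that deciding such sentences is in PTIME, NP-complete, coNEXP-complete, or as hard as the whole first-order theory of real addition. It is decidable which case applies. The case is determined by two properties: whether the relations are definable by Horn constraints, and whether every bounded value function of the language is constant. In particular, quantified Horn constraints are coNEXP-complete, whereas finite languages of the generalized linear constraints of Lassez and McAloon remain in PTIME under quantification.

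*Keywords:* Linear constraints; Horn constraints; Variable elimination; Quantified constraint satisfaction; Real addition

## 1. Introduction

A *Horn constraint* is a disjunction of linear disequations and at most one weak linear inequality. Koubarakis [12] and Jonsson and Bäckström [10] proved that consistency of Horn constraints is decidable in PTIME. This extended the result of Lassez and McAloon [13] on *generalized linear constraints*, which are inequalities and disjunctions of disequations. Bodirsky, Jonsson and von Oertzen [3] then showed that adding any non-Horn semilinear relation to the linear inequalities makes consistency NP-hard (see also [11]).

Consistency is only one of the two operations studied in [12]. The other is variable elimination, which is needed to evaluate queries in constraint databases. Horn constraints are closed under the elimination of existential variables [12], and also of universal ones, but repeated elimination may produce doubly exponentially many constraints. This raises two questions. How hard are quantified Horn constraints? And which disjunctions of linear constraints remain tractable when both quantifiers are allowed?

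The two extremes are understood. Quantified conjunctions of linear inequalities are in PTIME, by a result of Ruggieri, Eirinakis, Subramani and Wojciechowski [15]. The full theory of real addition is complete for AEXP(poly), that is, alternating exponential time with polynomially many alternations [1, 7, 8]. Over the integers, Chistikov, Haase, Hadizadeh and Mansutti [6] showed that the Horn fragment is as hard as all of Presburger arithmetic, even without order. Without arithmetic, quantified equality constraints have been classified [2, 18], and a tractable part of quantified Ord-Horn is known [5]. For Horn constraints over the rationals, the best bounds we know of are PSPACE-hardness, inherited from $x\ne y\vee u=v$ [2], and membership in AEXP(poly).

We answer both questions. Let $\Gamma$ be a language and QCSP($\Gamma$) its quantified constraint problem. A *value function* of $\Gamma$ gives the supremum of a variable subject to a set of $\Gamma$-constraints, as a function of a parameter. We call $\Gamma$ *Liouville* if every bounded value function $\mathbb Q\to\mathbb Q$ is constant. Precise definitions are in Section 2.

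**Theorem 1.1.** *Let $\Gamma$ be a finite set of semilinear relations containing $x+y=z$, $x\le y$ and $x=1$. The complexity of* QCSP($\Gamma$) *is as follows, and it is decidable from $\Gamma$ which entry applies.*

| | $\Gamma$ Liouville | $\Gamma$ not Liouville |
|---|---|---|
| $\Gamma$ Horn | in PTIME | coNEXP-complete |
| $\Gamma$ not Horn | NP-complete | AEXP(poly)-complete |

The dichotomy of [3] separates the rows, and quantifiers add the division into columns. By the nondeterministic time hierarchy theorem, this division is unconditional: QCSP($\Gamma$) is in NP if and only if $\Gamma$ is Liouville. Some consequences are the following.

- The step from generalized linear constraints to Horn constraints costs nothing for consistency, but under quantification it leads from PTIME to coNEXP-completeness. The single relation $x\neq0\vee y\le0$ is enough.
- In contrast to the integer case, quantified Horn constraints are easier than the full theory, unless coNEXP = AEXP(poly).
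- Linear inequalities stay in NP when either disequations or $0/1$ variables are added. With both they are as hard as the full theory.

Section 2 fixes terminology. Section 3 gives the algorithm for Liouville languages, and Section 4 the upper bound for Horn constraints. Section 5 proves the lower bounds. Section 6 gives an effective test for the Liouville property and completes the proof of Theorem 1.1. Section 7 lists open problems.

## 2. Preliminaries

We work over $\mathbb Q$ and write $\mathbb Q_+$ for the nonnegative rationals. A set is *semilinear* if it is a Boolean combination of linear inequalities with rational coefficients. By quantifier elimination [7], all first-order definable sets are semilinear, and a sentence has the same truth value over $\mathbb Q$ and $\mathbb R$.

**Definition 2.1.** A *language* is a finite set $\Gamma$ of semilinear relations that includes $x+y=z$, $x\le y$ and $x=1$. It is *Horn* if each of its relations is defined by a conjunction of Horn constraints. A *$\Gamma$-constraint* has the form $R(\ell_1,\dots,\ell_k)$, where $R\in\Gamma$ and the $\ell_j$ are affine functions with coefficients written in binary. QCSP($\Gamma$) asks whether a sentence
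$$\Phi=Q_1x_1\cdots Q_nx_n\,\phi,\qquad Q_i\in\{\forall,\exists\},$$
is true, where $\phi$ is a conjunction of $\Gamma$-constraints and every quantifier ranges over all of $\mathbb Q$.

Affine arguments can be removed in polynomial time using innermost existential variables [3, Lemma 2.11], so this is the usual problem. Hardness refers to polynomial-time many-one reductions. We view $\Phi$ as a game between an existential and a universal player, and write $\mathrm{Sol}(\phi)$ for the solution set of $\phi$.

**Definition 2.2.** A set is *definable* if it is a projection of $\mathrm{Sol}(\phi)$ for a conjunction $\phi$ of $\Gamma$-constraints. A function $f:\mathbb Q^m\to\mathbb Q$ is a *value function* if $f(x)=\sup\{w:(x,w)\in T\}$ for a definable $T$. The language is *Liouville* if every bounded value function $\mathbb Q\to\mathbb Q$ is constant.

We can always take $T$ to be closed downwards in $w$. Distances are measured in the maximum norm, so $z\mapsto-\operatorname{dist}(z,S)$ is a value function for every nonempty definable $S$.

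**Example 2.1.** If all relations of $\Gamma$ are convex, value functions are concave, so $\Gamma$ is Liouville. On the other hand, the constraints $w\le1$ and $x\ne0\vee w\le0$ give the value function that is $0$ at $x=0$ and $1$ elsewhere.

We need some polyhedral geometry [16]. A *flat* is an affine subspace. We write aff, cl and ri for affine hull, closure and relative interior. A *cell* is a nonempty set defined by linear equations and strict inequalities; it is open in its affine hull. Linear images, sums and nonempty intersections of cells are cells. The recession cone of $\operatorname{cl}K$ is denoted by $\operatorname{rec}K$. For a semilinear set $S$ put
$$\operatorname{ray}(S)=\{d:\ p+\mathbb Q_+d\subseteq S\text{ for some }p\}.$$
The following facts are standard.

- **(F1)** A semilinear set is a union of cells of a hyperplane arrangement. A function with semilinear graph is affine on each cell of some arrangement.
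- **(F2)** If $K$ is a cell, then $K+\operatorname{rec}K=K$, and a linear function unbounded above on $K$ is positive on some vector of $\operatorname{rec}K$. The set $\operatorname{ray}(S)$ is the union of the cones $\operatorname{rec}K$ over the cells $K$ of $S$.
- **(F3)** A nonempty open subset of a flat is not covered by finitely many proper subflats.

For each $R\in\Gamma$ we fix a partition of the complement of $R$ into finitely many cells. We use two known results.

**Lemma 2.1** ([12], proofs of Theorems 3.3 and 3.4). *Given Horn constraints with solution set $S$, the PTIME algorithm* Consistency *either reports that $S=\emptyset$, or ends with a set $I$ of weak inequalities such that $S\subseteq\mathrm{Sol}(I)$ and $\mathrm{Sol}(I)\setminus S$ lies in finitely many proper subflats of $\operatorname{aff}\mathrm{Sol}(I)$. In particular, $\operatorname{cl}S=\mathrm{Sol}(I)$.*

**Lemma 2.2** ([3], Lemma 3.9 and Theorem 5.4). *A language $\Gamma$ is not Horn if and only if, for some $R\in\Gamma$ and $p,q\in R$, the segment from $p$ to $q$ contains a nondegenerate subsegment disjoint from $R$. It makes no difference whether $p,q$ are real or rational. In this case consistency of $\Gamma$-constraints is NP-hard.*

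## 3. Deciding truth for Liouville languages

Fix a sentence $\Phi$ and let $S=\mathrm{Sol}(\phi)$. Pulling back the fixed partitions along the arguments of the constraints gives polynomially many cells whose union is the complement of $S$. We call them the *bad cells*.

The idea is that the existential player picks one cell $P$ and plays generic points far inside it. This fails only if the universal player can steer the play into a bad cell by satisfying linear equations. For a Liouville language, such a failure will imply that no strategy wins.

The *leading index* of a nonconstant affine function is the largest index of a variable occurring in it. For a flat $A$, let $\operatorname{lead}(A)$ be the set of leading indices of the nonzero affine functions that vanish on $A$. Its size is the codimension of $A$.

**Definition 3.1.** Let $P$ be a cell and $A=\operatorname{aff}P$. A flat $E\subseteq A$ is *forceable* if every index in $\operatorname{lead}(E)\setminus\operatorname{lead}(A)$ belongs to a universal variable. A bad cell $K$ is *persistent* if $K\cap P\neq\emptyset$ and $\operatorname{rec}K\cap\operatorname{ri}\operatorname{rec}P\ne\emptyset$. The cell $P$ is *admissible* if:

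- **(A1)** for each universal index $i$, the cone $\operatorname{rec}P$ contains vectors $d_i^+$ and $d_i^-$ whose first $i$ coordinates are $(0,\dots,0,1)$ and $(0,\dots,0,-1)$;
- **(A2)** no persistent bad cell $K$ has $\operatorname{aff}(K\cap P)$ forceable.

```
Algorithm TRUTH
Input: A sentence Φ = Q1x1 ... Qnxn φ over a Liouville language Γ.

If Γ is Horn then
    Run CONSISTENCY on φ, and reject if φ is inconsistent
    P := ri Sol(I), where I is the final set of inequalities
Else
    Guess a cell K0 and at most 3n vectors, all of polynomial size
    P := K0 + ri D, where D is the cone generated by the vectors
Accept if P is admissible, and reject otherwise
```
*Fig. 1. Deciding a quantified sentence.*

The algorithm is shown in Fig. 1. Its soundness needs no assumption on $\Gamma$.

**Lemma 3.1.** *If some cell $P$ is admissible, then $\Phi$ is true.*

**Proof.** Fix $d\in\operatorname{ri}\operatorname{rec}P$. Suppose a bad cell $K$ meets $P+Md$ for arbitrarily large $M$. By (F2), the cell $\{(p,M):p\in P,\ p+Md\in K\}$ has a recession direction $(e,1)$. Then $e+d\in\operatorname{rec}K\cap\operatorname{ri}\operatorname{rec}P$, so $K$ is persistent. Hence, for large $M$, the cell $P'=P+Md\subseteq P$ meets only persistent bad cells.

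For each persistent $K$, (A2) gives an affine function $h_K$ that vanishes on $K\cap P$ and whose leading index is existential and not in $\operatorname{lead}(A)$.

The existential player maintains the invariant that the values played so far extend to a point of $P'$. By (A1), every universal move preserves it. At an existential index in $\operatorname{lead}(A)$, she plays the unique value that preserves it. At any other existential index $i$, the values that preserve it form a nonempty open interval. She picks one for which $h_K\ne0$ for all $h_K$ with leading index $i$. The final point lies in $P'$ and in no bad cell, hence in $S$. □

For completeness we need two geometric consequences of the Liouville property.

**Lemma 3.2.** *Let $\Gamma$ be Liouville and let $Z$ be nonempty and definable.*

(a) *If $e,-e\in\operatorname{ray}(Z)$, then $\operatorname{cl}Z+\mathbb Qe=\operatorname{cl}Z$.*

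(b) *$\operatorname{ray}(Z)$ is a convex cone.*

**Proof.** (a) Let $z\in Z$. The value function $x\mapsto-\operatorname{dist}(z+xe,Z)$ is bounded, because $Z$ contains rays in both directions $e$ and $-e$. It vanishes at $0$, so it vanishes everywhere. Thus $Z+\mathbb Qe\subseteq\operatorname{cl}Z$, and the claim follows.

(b) Let $d_1,d_2\in\operatorname{ray}(Z)$ and $d=d_1+d_2$. If $d_1,d_2$ are linearly dependent, then $d$ is a nonnegative multiple of one of them. Otherwise choose a linear function $\ell$ with $\ell(d_1)=\ell(d_2)=1$, and a point $p$ with $p+\mathbb Q_+d_1\subseteq Z$. For each $M$, the definable set
$$Y_M=(Z\cap\{\ell\ge M\})+\mathbb Qd$$
has the ray directions $d_1$ and $d_2-d=-d_1$. By (a), $p\in\operatorname{cl}Y_M$. So $\ell$ is unbounded above on the set of points of $Z$ within distance $1$ of the line $p+\mathbb Qd$. By (F2), this semilinear set contains a ray along which $\ell$ increases. The direction of that ray must be a positive multiple of $d$. □

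**Lemma 3.3.** *Let $\Gamma$ be Liouville, $Z\subseteq\mathbb Q^n$ definable, and $V\subseteq\operatorname{ray}(Z)$ a linear subspace. Let $h:\mathbb Q^n\to\mathbb Q^m$, $m\ge0$, be affine. Assume that $h(Z)=\mathbb Q^m$ and that the linear part of $h$ maps $V$ onto $\mathbb Q^m$. Then every $q\in\operatorname{cl}(Z+V)$ with $h(q)=0$ belongs to $\operatorname{cl}(Z\cap\{h=0\})$.*

**Proof.** By Lemma 3.2(a), $q+V\subseteq\operatorname{cl}Z$. This settles the case $m=0$. Otherwise choose a linear map $\sigma:\mathbb Q^m\to V$ with $h(q+\sigma x)=x$, and put
$$g(x)=-\operatorname{dist}(q+\sigma x,\ Z\cap\{h=x\}).$$
This is finite because $h(Z)=\mathbb Q^m$, and it is a value function. By (F1), it is continuous outside finitely many hyperplanes.

Let $x^*$ lie outside these hyperplanes. Choose $z_k\in Z$ converging to $q+\sigma x^*$, and put $x_k=h(z_k)$. Then $x_k\to x^*$ and
$$0\ge g(x_k)\ge-\|q+\sigma x_k-z_k\|\to0.$$
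Therefore $g(x^*)=0$.

Now restrict $g$ to a line through $0$ and such a point $x^*$. The restriction is a value function of one variable that vanishes at all but finitely many points. It is therefore bounded, hence constant, and so $g(0)=0$. □

**Lemma 3.4.** *Let $\Gamma$ be Liouville and $\Phi$ true, and let $L$ be the linear span of $\operatorname{ray}(S)$. Let $P$ be a cell that satisfies* (A1) *and the following conditions:*

(i) *$P\subseteq\operatorname{cl}(S+L)$ and $\dim P=\dim(S+L)$;*

(ii) *$\operatorname{rec}P\subseteq\operatorname{ray}(S)$, and $\operatorname{rec}P$ spans $L$.*

*Then $P$ is admissible.*

**Proof.** Suppose that $K$ is persistent and $E=\operatorname{aff}(K\cap P)$ is forceable. Take $d\in\operatorname{rec}K\cap\operatorname{ri}\operatorname{rec}P$ and put $Z=S-\mathbb Q_+d$. Since $Z\supseteq S$, the cone $\operatorname{ray}(Z)$ contains $\operatorname{rec}P$, and it also contains $-d$. By Lemma 3.2(b) it contains $\operatorname{rec}P-\mathbb Q_+d=L$. Note that $Z+L=S+L$.

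For each index in $\operatorname{lead}(E)\setminus\operatorname{lead}(A)$, choose an affine function that has this leading index and vanishes on $E$. Together these form a map $h:\mathbb Q^n\to\mathbb Q^m$, and $E=A\cap\{h=0\}$ by counting dimensions.

The leading indices are distinct and universal, so the universal player can give $h$ any prescribed value. As $\Phi$ is true, $h(S)=\mathbb Q^m$, and hence $h(Z)=\mathbb Q^m$. On the vectors $d_i^+$ belonging to these indices, the linear part of $h$ is triangular with nonzero diagonal. So it maps $L$ onto $\mathbb Q^m$. Since $A+L=A$ by (ii), we get $E+L=A$.

By (i), the set $S+L$ is covered by finitely many flats $B$ with $B+L=B$ and $\dim B\le\dim A$. If such a $B$ contains $E$, then it contains $E+L=A$, and so $B=A$. By (F3), we can choose $q\in K\cap P$ outside all the flats $B\ne A$. All points of $S+L$ near $q$ then lie in $A$.

By Lemma 3.3 there are points $z\in Z$ with $h(z)=0$ arbitrarily near $q$. Those near enough lie in $A\cap\{h=0\}=E$, and hence in $K$, because $K\cap P$ is open in $E$. For such a $z$, the ray $z+\mathbb Q_+d$ lies in $K$, and it meets $S$ by the definition of $Z$. This is impossible, since $K$ is bad. □

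**Theorem 3.1.** *If $\Gamma$ is Liouville, then* QCSP($\Gamma$) *is in NP. If $\Gamma$ is also Horn, then* QCSP($\Gamma$) *is in PTIME.*

**Proof.** In both branches of the algorithm, $P$ is given as a linear image of an explicitly described cell. Conditions (A1) and (A2) can then be checked in PTIME by linear programming and Gaussian elimination. By Lemma 3.1, the algorithm accepts only true sentences.

Let $\Phi$ be true. The hyperplanes occurring in $\phi$ partition $S$ into cells, each with a description of polynomial size. For a universal index $i$, fix a winning position just before $x_i$ is played. On the points of $S$ extending this position, $x_i$ takes every value. By (F2), some cells of $S$ have recession directions $d_i^+$ and $d_i^-$ of the form required in (A1). As solutions of small linear systems, they can be chosen of polynomial size.

Suppose $\Gamma$ is Horn. By Lemma 2.1, $\operatorname{cl}P=\operatorname{cl}S$, so $\operatorname{ray}(S)\subseteq\operatorname{rec}P$. Conversely, let $d\in\operatorname{rec}P$ be nonzero, and choose $p\in P$ outside the exceptional subflats of Lemma 2.1. The ray $p+\mathbb Q_+d$ meets each of them at most once, so its tail lies in $S$. Thus $\operatorname{rec}P=\operatorname{ray}(S)$. Now (A1), (i) and (ii) hold, and Lemma 3.4 shows that the algorithm accepts.

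In the other branch, take the vectors $d_i^\pm$ together with a basis of $L$ chosen from $\operatorname{ray}(S)$. The basis can be of polynomial size, since the recession cone of each cell of $S$ has generators of polynomial size. Let $D$ be the cone generated by these vectors, and let $K_0$ be a cell of $S$ maximizing $\dim(K_0+L)$. Then $P=K_0+\operatorname{ri}D$ satisfies (A1) and (i). It satisfies (ii) because $\operatorname{rec}P=\operatorname{rec}K_0+D$ and $\operatorname{ray}(S)$ is convex. Again Lemma 3.4 applies. □

## 4. Variable elimination with both quantifiers

The elimination algorithm of [12] may generate doubly exponentially many constraints. However, each generated constraint has at most three parents, so a refutation needs only exponentially many of them. Short refutations have been used in a similar way for bounded alternation over finite domains [4] and for equality constraints [18].

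**Theorem 4.1.** *Deciding the truth of a quantified conjunction of Horn constraints is in coNEXP. This holds even when the constraints are not taken from a fixed language.*

**Proof.** We eliminate the variables from the innermost outwards. A Horn constraint containing the current variable $x$ can be written in one of the forms
$$x\ne A\vee\psi,\qquad L\le x\vee\psi_1,\qquad x\le U\vee\psi_2,$$
where $x$ does not occur in $A,L,U,\psi,\psi_1,\psi_2$. The first form is used whenever $x$ occurs in a disequation; we then substitute $A$ for $x$ in the other disjuncts. Constraints not containing $x$ are kept.

If $x$ is existential, the constraints containing it are replaced by all constraints
$$L\le U\vee\psi_1\vee\psi_2\qquad\text{and}\qquad A\ne L\vee A\ne U\vee\psi\vee\psi_1\vee\psi_2 .$$
This is correct by [12, Theorem 4.1]. If $x$ is universal, the quantifier distributes over the conjunction, and the three forms are replaced by $\psi$, $\psi_1$ and $\psi_2$. All the new constraints are Horn.

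The sentence is false exactly when a false variable-free constraint is generated. The derivation of one such constraint is a tree of depth $n$ with at most three children per node. At each level, the maximum number of disjuncts grows from $k$ to at most $3k+2$. After clearing denominators, the bit length of the coefficients grows by at most a constant factor per level. The tree therefore has size $2^{O(n)}|\Phi|^{O(1)}$, and it can be guessed and checked in exponential time. □

## 5. Lower bounds

We reduce from quantification over Boolean functions. Consider sentences
$$\Psi=Q_1g_1\cdots Q_kg_k\ Q'_1t_1\cdots Q'_mt_m\ \psi. \tag{1}$$
Here the $g_j$ range over Boolean functions and the $t_j$ over $\{0,1\}$. The formula $\psi$ is propositional, and the arguments of the functions are Boolean variables. Deciding such sentences is AEXP(poly)-complete, and it is coNEXP-complete when all the function quantifiers are universal ([14]; [9, Proposition 2.3 and Lemma 3.10]).

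We first extract truth values from an arbitrary failure of the Liouville property. We write $[\theta]\in\{0,1\}$ for the truth value of $\theta$.

**Lemma 5.1.**

(a) *If $\Gamma$ is not Horn, there are a set $G'\in\{[0,\infty),(0,\infty)\}$ and a definable, downward closed $T'$ such that $\sup\{w:(y,w)\in T'\}=[y\in G']$ for all $y\ge-1$.*

(b) *If $\Gamma$ is not Liouville, there is a semilinear set $G\subseteq\mathbb Q_+$ with infimum $0$ such that $x\mapsto[x\notin G]$ is a value function.*

**Proof.** (a) By Lemma 2.2, there is a definable $U\subseteq[0,1]$ that contains $0$ and $1$ and misses an interval. Let $(a,b)\subseteq(0,1)$ be a maximal open interval disjoint from $U$. Consider
$$\sup\{w:\ w\le b\text{ and }w\le u\le y\text{ for some }u\in U\}.$$
It equals $a$ for $a<y<b$, equals $b$ for $y>b$, and equals $a$ or $b$ for $y=b$. An affine change of $y$ and of $w$ gives $T'$.

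(b) Let $f$ be a bounded nonconstant value function, given by a downward closed $T$. We first obtain a nonconstant value function with values in $\{0,1\}$.

Suppose $\Gamma$ is Horn. By Lemma 2.1, $\operatorname{cl}T$ is convex. It is therefore the region on and below the graph of a bounded concave function, which must be constant. The function $f$ agrees with this constant wherever it is continuous, so it takes finitely many values. If $c<c'$ are the two smallest, use $(\min(f,c')-c)/(c'-c)$.

Suppose $\Gamma$ is not Horn. After rescaling, we may assume that $|f|<1$ and that $f$ takes both positive and negative values. Use
$$x\mapsto\sup\{w:\ (x,y)\in T,\ y\ge-1\text{ and }(y,w)\in T'\text{ for some }y\}.$$
This takes values in $\{0,1\}$. It is $1$ where $f>0$ and $0$ where $f<0$.

So $[x\in W]$ is a value function for some semilinear $W$ with $\emptyset\ne W\ne\mathbb Q$. If $W$ is bounded, replace it by $W-\mathbb Q_+$, whose indicator is the value function $\sup_{y\ge x}[y\in W]$. After a reflection if necessary, $W$ contains all sufficiently negative numbers. A translate of its complement is the required $G$. □

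For the rest of this section, $\Gamma$ is not Liouville.

**Definition 5.1.** *Test formulas* have Boolean variables $t$ and *unbounded* variables $x$ ranging over $\mathbb Q$. If $\Gamma$ is not Horn, they may also have *bounded* variables $y$ ranging over $[-2,2]$. Their atoms are
$$t=0,\qquad t=1,\qquad \ell(\bar x)\notin G,\qquad \ell(\bar y)\in G',$$
with $\ell$ affine; the last kind is allowed only if $\Gamma$ is not Horn. Atoms are combined by $\wedge$, $\vee$, $\forall t$, $\exists t$, $\forall x$ and $\exists y$.

**Lemma 5.2.** *Truth of test sentences reduces in polynomial time to* QCSP($\Gamma$).

**Proof.** The sets $B_0=-1-G$ and $B_1=1+G$ are nonempty and disjoint. Represent a Boolean variable $t$ by a rational variable $b$, and read $t=\beta$ as $b\notin B_{1-\beta}$. This is an atom of the form $\ell\notin G$, and all points of $B_\gamma$ behave like the Boolean value $\gamma$. Let Boolean quantifiers range over $B_0\cup B_1$. Each subformula $\theta(\bar z)$ then has a truth value even when its free variables $b$ take arbitrary rational values.

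We construct a formula $H_\theta(\bar z,w)$ from $\Gamma$-constraints, $\wedge$, $\exists$ and $\forall$ such that, whenever the bounded variables are within their range,
$$w<[\theta(\bar z)]\ \Longrightarrow\ H_\theta(\bar z,w)\ \Longrightarrow\ w\le[\theta(\bar z)]. \tag{2}$$
For atoms we use Lemma 5.1. In an atom $\ell(\bar y)\in G'$, we first multiply $\ell$ by a positive constant so that $\ell\ge-1$ throughout the range of $\bar y$. Omitting $\bar z$, we put
$$
\begin{aligned}
H_{\theta\wedge\eta}(w)&:=H_\theta(w)\wedge H_\eta(w),\\
H_{\theta\vee\eta}(w)&:=w\le1\wedge\exists w_0,w_1\,(w\le w_0+w_1\wedge H_\theta(w_0)\wedge H_\eta(w_1)),\\
H_{\forall x\theta}(w)&:=\forall x\,H_\theta(w),\\
H_{\exists y\theta}(w)&:=\exists y\,(-2\le y\le2\wedge H_\theta(w)).
\end{aligned}
$$
Each of these preserves (2).

For a Boolean quantifier, let $\theta_\beta$ be the truth value of $\theta$ when $b\in B_\beta$. We obtain both values from one copy of $H_\theta$, using the formula
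$$J(w_0,w_1):=\forall b\,\exists v,v_0,v_1\Big(H_\theta(b,v)\wedge\bigwedge_{\beta=0,1}\big(H_{b\notin B_\beta}(b,v_\beta)\wedge w_\beta\le v+v_\beta\big)\Big).$$
Taking $b\in B_\beta$ shows that $J$ implies $w_\beta\le\theta_\beta$. Conversely, $[\theta(b)]+[b\notin B_\beta]\ge\theta_\beta$ for every $b$. So $J$ holds whenever $w_0<\theta_0$ and $w_1<\theta_1$. Hence (2) holds for
$$
\begin{aligned}
H_{\forall t\theta}(w)&:=\exists w_0,w_1\,(J(w_0,w_1)\wedge w\le w_0\wedge w\le w_1),\\
H_{\exists t\theta}(w)&:=\exists w_0,w_1\,(J(w_0,w_1)\wedge w\le1\wedge w\le w_0+w_1).
\end{aligned}
$$
Every subformula is used once, so the construction takes polynomial time. A test sentence $\theta$ is true exactly when the prenex form of $H_\theta(1/2)$ is true. □

Next we store the table of a Boolean function in the binary digits of one number. The method of reusing a subformula under a quantifier is that of Fischer and Rabin [8]. The additional difficulty here is that we may be unable to test equality, or unable to test anything else. We therefore propagate an interval around the number, which may degenerate to a point.

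**Lemma 5.3.** *Let $F\subseteq\mathbb Q_+$ be semilinear with infimum $0$. In time polynomial in $n\ge1$, one can construct formulas $\mathrm{Read}^F_\beta(a,t_0,\dots,t_{n-1})$, $\beta\in\{0,1\}$, from atoms $t=\gamma$ and $\ell\in F$, using $\wedge$, $\vee$, Boolean quantifiers and existential rational quantifiers. The following hold whether the rational variables range over $\mathbb Q$ or over $[-2,2]$.*

(i) *$\mathrm{Read}^F_0(a,\bar t)$ and $\mathrm{Read}^F_1(a,\bar t)$ are never both true.*

(ii) *For each $g:\{0,1\}^n\to\{0,1\}$ there is $a\in[0,1]$ such that $\mathrm{Read}^F_{g(\bar t)}(a,\bar t)$ holds for all $\bar t$.*

**Proof.** If $0\in F$, let $\rho=0$. Otherwise choose $\rho\in(0,1/4]$ with $(0,\rho]\subseteq F$. Capital letters denote pairs $I=(I^-,I^+)$, on which arithmetic acts componentwise. Define
$$
\begin{aligned}
I\sqsubseteq J&:=I^--J^-\in F\ \wedge\ J^+-I^+\in F,\\
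\mathrm{Step}_\beta(I,J)&:=2I-\beta\sqsubseteq J,\\
\mathrm{Shift}_0(I,J)&:=\mathrm{Step}_0(I,J)\vee\mathrm{Step}_1(I,J),\\
\mathrm{Shift}_{k+1}(I,J)&:=\exists I'\,\forall t\,\exists X,Y\,\Big(\mathrm{Shift}_k(X,Y)\ \wedge\\
&\qquad\big((t=0\wedge I\sqsubseteq X\wedge Y\sqsubseteq I')\vee(t=1\wedge I'\sqsubseteq X\wedge Y\sqsubseteq J)\big)\Big),\\
\mathrm{Jump}_\gamma(I_0,I_n)&:=\exists I_1,\dots,I_{n-1}\bigwedge_{k<n}\big((t_k=\gamma\wedge\mathrm{Shift}_k(I_k,I_{k+1}))\vee(t_k=1-\gamma\wedge I_k\sqsubseteq I_{k+1})\big),\\
\mathrm{Read}^F_\beta(a,\bar t)&:=\exists I,J\,\big(\mathrm{Jump}_1((a,a),I)\wedge\mathrm{Step}_\beta(I,J)\wedge\mathrm{Jump}_0(J,(-\rho,\rho))\big).
\end{aligned}
$$
These formulas have polynomial size. Put $N=2^n$, $i=\sum_kt_k2^k$ and $M_k=2^{2^k}$. The two jumps make $i$ and $N-1-i$ steps, respectively.

(i) Write $c\in I$ for $I^-\le c\le I^+$. Since $F\subseteq\mathbb Q_+$, the conditions $c\in I$ and $I\sqsubseteq J$ imply $c\in J$. By induction, $c\in I$ and $\mathrm{Shift}_k(I,J)$ imply $M_kc-m\in J$ for some integer $0\le m<M_k$. Hence $\mathrm{Read}^F_\beta(a,\bar t)$ implies $|2^Na-m|\le\rho$ for an $N$-digit binary number $m$ whose $(i+1)$st digit from the left is $\beta$. Since $\rho<1/2$, the number $m$ is determined by $a$.

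(ii) Write $\langle c,r\rangle=(c-r,c+r)$, and let $\tau(c)=2c\bmod1$ for $c\in[0,1)$. Identify $\bar t$ with $i$, and take $a=\sum_{j<N}g(j)2^{-j-1}$. The $(j+1)$st application of $\tau$ removes the digit $g(j)$, and $\tau^N(a)=0$. If $\rho=0$, the pairs $\langle\tau^j(a),0\rangle$ witness all the formulas.

Suppose $\rho>0$. Then $\langle c,r\rangle\sqsubseteq\langle c,r'\rangle$ whenever $0\le r<r'\le\rho$. We claim that
$$\mathrm{Shift}_k\big(\langle c,r\rangle,\langle\tau^{2^k}(c),r'\rangle\big)\quad\text{holds whenever }0\le M_kr<r'\le\rho .$$
The case $k=0$ is immediate. For the inductive step, $M_k^2r<r'$ allows us to choose radii with
$$r<r_1,\qquad M_kr_1<r_2<r_3<r_4,\qquad M_kr_4<r_5<r'.$$
Give $I'$ the radius $r_3$. Give $X,Y$ the radii $r_1,r_2$ when $t=0$, and $r_4,r_5$ when $t=1$. This proves the claim.

The outer chain of $\mathrm{Read}^F_{g(i)}$ starts with radius $0$ and ends with radius $\rho$. Choose its intermediate radii backwards, each positive and small enough for the next link. All witnesses lie in $[-2,2]$. □

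**Theorem 5.1.** *If $\Gamma$ is not Liouville, then* QCSP($\Gamma$) *is coNEXP-hard. If in addition $\Gamma$ is not Horn, then it is AEXP(poly)-hard.*

**Proof.** Take a sentence (1), with $\psi$ built by $\wedge$ and $\vee$ from literals $t=\beta$ and $g(\bar t)=\beta$. If $\Gamma$ is Horn, assume that all function quantifiers are universal. Translate the sentence as follows.

- Replace $\forall g$ by $\forall x_g$, and each literal $g(\bar t)=\beta$ by $\neg\mathrm{Read}^G_{1-\beta}(x_g,\bar t)$. Here all rational variables are unbounded, and the negation is pushed to the atoms.
- Replace $\exists g$ by $\exists y_g$, and each literal $g(\bar t)=\beta$ by $\mathrm{Read}^{G'}_\beta(y_g,\bar t)$. Here all rational variables are bounded.

The result is a test sentence. By Lemma 5.3(i), every value of $x_g$ makes true *at least* the literals satisfied by some function $g$. Likewise, every value of $y_g$ makes true *at most* the literals satisfied by some function $g$. By (i) and (ii), in both cases every function is represented exactly by some value. The sentence is monotone in the literals, so each replacement preserves its truth value. Lemma 5.2 completes the reduction. □

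## 6. Recognizing the Liouville property

Definition 2.2 refers to all definable sets. We now replace it by a finite test on the relations of $\Gamma$.

**Definition 6.1.** A set $R$ is *segment-open* if, for all $q,p\in R$, we have $q+\lambda(p-q)\in R$ for all sufficiently small $\lambda>0$.

This property is preserved by intersections and affine preimages. Let $X,Y$ be cells of an arrangement. For $q\in X$, $p\in Y$ and small $\lambda>0$, the point $q+\lambda(p-q)$ lies in a cell $X\circ Y$ that depends only on $X$ and $Y$. Its closure contains $X$, and its affine hull contains $X\cup Y$. A union $S$ of cells is segment-open exactly when its cells are closed under $\circ$, so the property is decidable. Composing with all the cells of $S$ in turn also gives:

- **(F4)** Every point of a segment-open semilinear set $S$ is in the closure of a cell of $S$ that is open in $\operatorname{aff}S$.

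**Definition 6.2.** An *escape* consists of a relation $R\in\Gamma$, a cell $K$ of the fixed partition of its complement, a point $q\in R$ and vectors $d_1,d_2\in\operatorname{ray}(R)$, such that
$$u(t)=q+d_1+t(d_1+d_2)\in K\quad\text{for all large }t.$$
Put $A=\operatorname{aff}K+\mathbb Qd_1$. The escape is *total* if $d_1,d_2\in\operatorname{ray}(R\cap A)$ and every flat $\operatorname{aff}K+sd_1$, $s\in\mathbb Q$, meets $R$.

In any escape, $d_1+d_2\in\operatorname{rec}K$ and $q+d_1\in\operatorname{aff}K$. So $q\in A$, and both $d_1$ and $d_2$ are parallel to $A$.

**Theorem 6.1.**

(a) *If some relation of $\Gamma$ is not segment-open, then $\Gamma$ is Liouville if and only if it has no escape.*

(b) *If all relations of $\Gamma$ are segment-open, then $\Gamma$ is Liouville if and only if it has no total escape.*

*Both conditions are decidable.*

**Proof.** *Necessity.* Let $\Gamma$ be Liouville. Given an escape, put $d=d_1+d_2$ and let $V$ be the span of $d_1,d_2$.

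In case (a), let $Z=R-\mathbb Q_+d$. The cone $\operatorname{ray}(Z)$ contains $d_1$, $d_2$ and $-d$, so it contains $V$ by Lemma 3.2(b). A relation that is not segment-open yields a definable $U\subseteq[0,1]$ that contains $0$ and $1$ and misses some interval $(0,\delta)$. For $e\in V$, consider
$$f(x)=\sup\{-\lambda:\ \lambda\in U\text{ and }\|q+xe-z\|\le\lambda\text{ for some }z\in Z\}.$$
By Lemma 3.2(a), $\lambda=1$ is always feasible, so $f$ is a bounded value function. It equals $0$ if $q+xe\in Z$, and is at most $-\delta$ otherwise. Since $f(0)=0$, we obtain $q+V\subseteq Z$. Thus $Z$ meets $K$. As $d\in\operatorname{rec}K$, it follows that $R$ meets $K$, a contradiction.

In case (b), suppose the escape is total, and let $Z=(R\cap A)-\mathbb Q_+d\subseteq A$. Again $V\subseteq\operatorname{ray}(Z)$. If $A=\operatorname{aff}K$, take $m=0$. Otherwise take $m=1$, and let $h$ be an affine function with value $s$ on $\operatorname{aff}K+sd_1$. By totality, Lemma 3.3 applies to the points $u(t)\in K$. It gives points of $Z\cap\operatorname{aff}K$ arbitrarily close to them. So $Z$ meets $K$, which is the same contradiction.

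*Sufficiency.* Let $f$ be a bounded nonconstant value function, given by the projection of $S=\mathrm{Sol}(\phi)$ to the coordinates $(x,w)$. Adding a constraint $w\ge\inf f-1$, we may assume that $w$ is bounded on $S$. The coordinate $x$ takes every value on $S$.

Choose $x_0$ and $q\in S$ with $w(q)>f(x_0)$; then $x(q)\ne x_0$. In case (b), $S$ is segment-open, so by (F4) we can take $q$ in the interior of $S$ relative to $\operatorname{aff}S$. By (F2) there are $e_1,e_2\in\operatorname{ray}(S)$ with
$$x(q+e_1)=x_0,\qquad x(e_1+e_2)=0,\qquad w(e_1)=w(e_2)=0.$$
None of the points $q+e_1+t(e_1+e_2)$ lies in $S$, since each has $x=x_0$ and $w>f(x_0)$. Hence there are a constraint $R(\pi(\cdot))$ of $\phi$ and a cell $K$ of the complement of $R$ such that $\pi$ maps these points into $K$ for all large $t$. Let $d_j$ be the image of $e_j$ under the linear part of $\pi$. Then $R,K,\pi(q),d_1,d_2$ form an escape, which proves (a).

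For (b), let $A'=\operatorname{aff}S\cap\{x=x(q)\}$. The same argument, with the same $e_1,e_2$, applies to every $q'$ in a neighbourhood of $q$ in $A'$. By (F3), one constraint and one cell $K$ occur for a set of points $q'$ that affinely spans $A'$. For these points $\pi(q'+e_1)\in\operatorname{aff}K$, so $\pi(A'+e_1)\subseteq\operatorname{aff}K$.

Since $\operatorname{aff}S=A'+\mathbb Qe_1$, we get $\pi(S)\subseteq R\cap A$. Therefore $d_1,d_2\in\operatorname{ray}(R\cap A)$. Every flat $A'+e_1+se_1$ meets $S$, because $x$ takes every value on $S$. So every flat $\operatorname{aff}K+sd_1$ meets $R$, and the escape is total.

*Decidability.* For fixed $R$ and $K$, we show that the conditions are effectively semilinear in $(q,d_1,d_2)$. For $\operatorname{ray}(R)$ this follows from (F2). The eventual sign of an affine function on $u(t)$ is determined by the sign of its linear part at $d_1+d_2$ and by its sign at $q+d_1$.

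For a semilinear set $W$, the condition "$\mathbb Qd_1$ meets $W$" is semilinear in $d_1$. Indeed, it says that $0\in W$ or that $d_1\in sW$ for some $s\ne0$, and the latter is expressed by homogenizing the inequalities of $W$, separately for each sign of $s$.

Now all the flats $\operatorname{aff}K+sd_1$ meet $R$ exactly when $\mathbb Qd_1$ misses the complement of the difference set $R+(-\operatorname{aff}K)$. Also, $d_j\in\operatorname{ray}(R\cap A)$ exactly when some cell $K'$ of $R$ has $d_j\in\operatorname{rec}K'$ and $\mathbb Qd_1$ meets $K'+(-\operatorname{aff}K)$. So the existence of an escape, or of a total escape, is a sentence of the decidable theory of real addition. □

**Proof of Theorem 1.1.** The Liouville column follows from Theorem 3.1 and the NP-hardness in Lemma 2.2. The lower bounds in the other column are Theorem 5.1. The matching upper bounds are Theorem 4.1 and the AEXP(poly) bound for real addition [1, 7]. The Liouville property is decidable by Theorem 6.1. The Horn property is decidable because the condition in Lemma 2.2 is a first-order sentence about the ordered field of reals. □

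**Example 6.1.** In each of the following, the listed relations are added to $x+y=z$, $x\le y$ and $x=1$. Closed convex relations and bounded relations have no escapes.

1. *Finitely many disjunctions of disequations.* Such a relation $R$ is segment-open, and its complement is a flat. So $\operatorname{aff}K$ misses $R$, and no escape is total. Hence generalized linear constraints give PTIME.
2. *The relation $z\ge|x|\wedge(x\ne0\vee z\ge1)$.* It is Horn and has no escape, since $d_1+d_2\ne0$ forces $z\to\infty$ along $u(t)$. So the tractable class is larger than that of item 1.
3. *Any constraint $\neg(E\wedge i)$, where the equations $E$ define a proper flat and the strict inequality $i$ holds on part, but not all, of that flat.* These are the positive disjunctive Horn constraints considered in [12]. A suitable planar section is $x\ne0\vee w\le0$. By Example 2.1, the problem is coNEXP-complete.
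4. *The relation $x\in\{0,1\}$.* There is no escape, and the problem is NP-complete. Adding $x\ne0$ creates the escape $q=1$, $d_1=-1$, $d_2=1$. Since $\{0,1\}$ is not segment-open, the problem becomes AEXP(poly)-complete.
5. *The relations $x\in[0,\frac13)\cup(\frac23,1]$ and $x\neq0$.* All relations are now segment-open and no escape is total. In contrast to item 4, the problem is only NP-complete.

## 7. Future research

Three questions remain open here.

- Our lower bounds use an unbounded number of quantifier alternations. With a fixed number, the full theory lies in the polynomial hierarchy [17]. What is the classification in that setting?
- Addition is used throughout our proofs. What happens for temporal languages that contain only the difference constraints $x-y\le c$?
- For Liouville languages we decide truth without eliminating variables. When do formulas with free variables also have quantifier-free equivalents of singly exponential size?
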